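# Long-Run Beliefs of One or Two Misspecified Social Types: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohren and Hauser (2021) characterize long-run beliefs when agents read a common history through different misspecified models. This paper gives a short proof of their main theorem, which concerns at most two social types in an aligned, informative environment that is identified at certainty. The proof follows the limit points of the belief path and uses only Azuma's inequality and Lévy's zero–one law. One assertion of the theorem, the one that rules out cycles with two types, needs a hypothesis that the original proof uses but the statement omits. I prove it under that hypothesis and show by example that it is false otherwise. Every other assertion is proved as stated.

KEYWORDS: Model misspecification, social learning, limit sets

## 1 Introduction

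Why should a few calculations at certain beliefs determine where learning ends up? Theorem 4 of Bohren and Hauser (2021), henceforth BH, uses such calculations to decide when one or two types of social learners learn the truth, learn the wrong state, disagree forever, or cycle. Their proof passes through seven lemmas and four auxiliary theorems. It couples beliefs with linear comparison processes, builds blocks of actions that separate the types in three stages, and treats mixed learning by cases.

This paper gives a shorter argument. With two types, log likelihood ratios move in a square whose corners are the certain beliefs. Three observations replace the constructions above.

1. A single concentration bound shows that beliefs follow their drift near every corner, stable or not.
2. BH's maximal accessibility condition yields a linear function of the log likelihood ratios that rises after *both* extreme actions. Holding the larger ratio in a bounded interval then drives the types apart.
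3. If no side of the square repels beliefs from both of its ends, a non-convergent path that accumulates on a side must accumulate at all four corners. This rules out mixed learning and proves convergence in the same step.

One correction is necessary. The last assertion of BH's theorem says that, with two types, cyclical learning has probability zero if an agreement outcome or a maximally accessible disagreement outcome is locally stable. BH deduce this from their Lemma 7, which also assumes that their set $\Lambda_M$ of candidate mixed outcomes is empty. The theorem leaves that assumption out. I retain it, and Section 4 shows that the assertion fails without it.

Numbering and statements attributed to BH refer to the version dated February 3, 2021. Their online extension to more than two social types is not treated here.

**Related Literature.** The model and the characterization are due to BH, whose local analysis builds on Smith and Sørensen (2000) and Bohren (2016). Lemma 1 below is essentially their Lemmas 1 and 2, and I reprove it by the same reasoning. Runs of extreme actions, and the idea that repeated visits to a stable corner force convergence, also come from their proof. The linear function in the second observation is a dual form of their determinant condition.

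Frick, Iijima, and Ishii (2023) obtain stability criteria from an order under which a power of the likelihood ratio is locally a supermartingale. Their device could replace my concentration bound, but it does not by itself separate two types or follow beliefs around the square. Dai, Chen, and Qian (2026) use drift conditions to classify the beliefs of a single Thompson sampler. I know of no proof of the two-type theorem other than BH's.

Combining accessibility with local attraction is standard for Markov processes; see Benaïm, Le Borgne, Malrieu, and Zitt (2015) and Benaïm and Schreiber (2019). Lemma 4 is an elementary version of that principle which needs no continuity of the transitions. The contributions here are the second and third observations, the resulting proof, and the example.

Section 2 describes the model, Section 3 develops the characterization, Section 4 gives the example, and Section 5 concludes. Proofs are in the appendices.

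## 2 The Framework

**States and Actions.** The state is $\omega\in\{L,R\}$, and the common prior on $R$ is $p_0\in(0,1)$. Agents move in sequence. Each sees all earlier actions and chooses from $\{a_1,\dots,a_M\}$.

**Signals and Types.** Each agent independently draws a private signal $s\in[0,1]$ from $F^\omega$ and a private type from a distribution $\pi$ on a finite set. The measures $F^L,F^R$ are mutually absolutely continuous.

Type $\theta_j$ has payoffs $u_j(a,\omega)$, a subjective type distribution $\hat\pi_j$, and mutually absolutely continuous subjective signal distributions $\hat F_j^L,\hat F_j^R$ with the same support as the true ones. It reads signal $s$ as the finite log likelihood ratio
$$z_j(s)=\log \frac{d\hat F_j^R}{d\hat F_j^L}(s).$$
It maximizes expected payoff and breaks ties toward the lower index. No two actions give it the same payoffs in both states.

The *social* types $\theta_1,\dots,\theta_k$, where $k\in\{1,2\}$, regard actions, and hence signals, as informative. The other types ignore the history. Among them, a *noise* type has $z_j\equiv0$, while an *autarkic* type responds to its signal, so that its action is not almost surely constant.

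**Assumption 1.** Each $z_j$ is strictly increasing or identically zero.

**Assumption 2.** If $m>l$, then for each $j$, either $u_j(a_m,R)>u_j(a_l,R)$ or $a_m$ is dominated for $\theta_j$.

**Assumption 3.** For $a\in\{a_1,a_M\}$, each of $\pi,\hat\pi_1,\dots,\hat\pi_k$ puts positive weight on an autarkic type that plays $a$ with positive probability.

**Assumption 4.** For every action $a$, each of $\hat\pi_1,\dots,\hat\pi_k$ puts positive weight on an autarkic or noise type that plays $a$ with positive probability.

These are BH's four assumptions. Statements about how a type plays refer to the true signal distributions in the case of $\pi$, and to those of $\theta_i$ in the case of $\hat\pi_i$.

## 3 Asymptotic Learning

### 3.1 Belief Updating

Fix the realized state $\omega$. Let $\lambda_i$ be the odds that social type $\theta_i$ assigns to $R$ after the history, and put $x_i=\log\lambda_i$. I view $x=(x_1,\dots,x_k)$ as a point of the compact space $X=[-\infty,\infty]^k$. For non-social types, set $x_j=\log(p_0/(1-p_0))$.

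Let $\alpha_j(v)$ be the action of $\theta_j$ at posterior log odds $v$. At $v=\pm\infty$ it is the undominated optimal action. With $S_j(a,x)=\{s:\alpha_j(x_j+z_j(s))=a\}$, the true and perceived action probabilities are
$$\psi(a|x)=\sum_j\pi(\theta_j)F^\omega(S_j(a,x)),\qquad \hat\psi_i(a|\omega',x)=\sum_j\hat\pi_i(\theta_j)\hat F_i^{\omega'}(S_j(a,x)).$$
Define the update and the drift by
$$\ell_i(a,x)=\log\frac{\hat\psi_i(a|R,x)}{\hat\psi_i(a|L,x)},\qquad \gamma_i(x)=\sum_a\psi(a|x)\,\ell_i(a,x).$$
Beliefs form a Markov chain $(x_t)_{t\ge0}$ on $\mathbb R^k$ that moves from $x$ to $x+\ell(a,x)$ with probability $\psi(a|x)$. Write $P_x$ for its law from $x$. Starting points always lie in $\mathbb R^k$. A *corner* is a point of $\{-\infty,\infty\}^k$.

**Lemma 1 (Updates).** *Under Assumptions 1–4 there are $B,\delta>0$ such that, for all $i\le k$, all $a$ and all $x$:*

*(a) $|\ell_i(a,x)|\le B$;*

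*(b) $\psi(a_1|x)\ge\delta$, $\psi(a_M|x)\ge\delta$, $\ell_i(a_1,x)\le-\delta$ and $\ell_i(a_M,x)\ge\delta$;*

*(c) $\psi(a|\cdot)$ and $\ell_i(a,\cdot)$ are continuous at every corner.*

Nothing else about the primitives is used below.

### 3.2 Corners and Learning Outcomes

An *agreement* corner has equal coordinates, and the others are *disagreement* corners. Learning is *correct* or *incorrect* if $x_t$ converges to the agreement corner of the true or the false state, respectively. *Entrenched disagreement* is convergence to a disagreement corner. Type $\theta_i$ *cycles* if $x_{i,t}$ has no limit in $[-\infty,\infty]$. Learning is *mixed* if one social type cycles and the other does not.

For a corner $c$, let $\sigma_i$ be the sign of $c_i$, and let $c^i$ be the corner obtained by reversing that sign. The sets
$$U_c(H)=\{x\in X:\sigma_ix_i>H\text{ for all }i\},\qquad H>0,$$
form a neighborhood base at $c$. The following notions are BH's, written in logarithms.

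**Definition 1.**

(a) The environment is *identified at certainty* if, in each state, $\gamma_i(c)\ne0$ for all $i\le k$ and all corners $c$.

(b) $\Lambda_i=\{c:\sigma_i\gamma_i(c)>0\}$ and $\Lambda=\bigcap_{i\le k}\Lambda_i$.

(c) For $k=2$, $\Lambda_M$ is the set of sides $\{c,c^i\}$ with neither end in $\Lambda_i$. For $k=1$, $\Lambda_M=\emptyset$.

(d) The disagreement corner with $c_i=-\infty$ and $c_j=\infty$ is *maximally accessible* if, at some agreement corner $o$, we have $\ell_i(a,o)\le\ell_j(a,o)$ for both $a\in\{a_1,a_M\}$, with at least one strict inequality.

Call a corner a *target* if it is an agreement corner or is maximally accessible. For the rest of Section 3, Assumptions 1–4 hold and the environment is identified at certainty.

### 3.3 Stability of Learning Outcomes

**Definition 2.** A point $y\in X$ *leads to* a corner $c$ if, for every $H>0$, there is a neighborhood $U$ of $y$ with
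$$\inf_{x\in U\cap\mathbb R^k}P_x\big(x_t\in U_c(H)\text{ for some }t\big)>0 .$$

**Local Stability.** Near a corner, each coordinate follows its drift. If both are drawn toward the corner, beliefs can converge there. If only one is, that coordinate stays extreme while the other escapes along a side.

**Lemma 2 (Behavior Near a Corner).**

*(a) If $c\in\Lambda$, then $P_x(x_t\to c)\ge1/2$ for all $x$ in a neighborhood of $c$.*

*(b) If $c\notin\Lambda$, then $P_x(x_t\to c)=0$ for all $x$.*

*(c) If $k=2$ and $c\in\Lambda_i\setminus\Lambda_j$, then $c$ leads to $c^j$.*

**Global Stability.** For $y\in X$, let $y^+$ and $y^-$ be the corners obtained by replacing all finite coordinates of $y$ by $\infty$ and by $-\infty$, respectively.

**Lemma 3 (Reaching a Corner).**

*(a) Every $y\in X$ leads to $y^+$ and to $y^-$.*

*(b) Every $y\in\mathbb R^k$ leads to every target.*

**Limit Points.** Let $\Omega$ be the set of limit points of $(x_t)$ in $X$. It is nonempty by compactness. A transition whose probability is bounded below, and which is attempted infinitely often, succeeds infinitely often. This gives the next lemma.

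**Lemma 4 (Limit Set).** *Almost surely, both of the following hold.*

*(a) Whenever $y\in\Omega$ leads to $c$, also $c\in\Omega$.*

*(b) If $\Omega$ contains a corner $c\in\Lambda$, then $x_t\to c$.*

When $\Lambda_M$ is empty, Lemma 2(c) passes a non-convergent path from each corner to the next.

**Lemma 5 (Dichotomy).** *If $\Lambda_M=\emptyset$, then almost surely either $x_t$ converges or $\Omega$ contains every target.*

### 3.4 Learning Characterization

**Theorem 1.** *Suppose that $k\le2$, Assumptions 1–4 hold, and the environment is identified at certainty. In either state, and from any initial belief in $\mathbb R^k$:*

1. *Correct learning has positive probability if and only if its corner is in $\Lambda$.*
2. *Incorrect learning has positive probability if and only if its corner is in $\Lambda$.*
3. *Each maximally accessible disagreement corner in $\Lambda$ is the limit with positive probability. If $\Lambda$ contains no disagreement corner, entrenched disagreement has probability zero.*
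4. *(a) If $\Lambda=\emptyset$, then almost surely some social type cycles.*

   *(b) If $\Lambda=\emptyset$ and $\Lambda_M=\emptyset$, then almost surely every social type cycles.*

   *(c) If $\Lambda$ contains a target and $\Lambda_M=\emptyset$, then almost surely $x_t$ converges to a corner in $\Lambda$, so no type cycles.*

   *In particular, when $k=1$, the social type cycles almost surely if and only if $\Lambda=\emptyset$.*

This is BH's Theorem 4, with the hypothesis $\Lambda_M=\emptyset$ of their Lemma 7 restored in part 4(c).

## 4 An Example: Cycles Despite a Stable Outcome

The state is $L$, the prior is $1/2$, and there are three actions. The signal takes values $1/3$ and $2/3$ and points to the true state with probability $2/3$. All types except the noise type know this.

For $l<m$, a type with *menu* $(a_l,a_m)$ earns 1 from $a_l$ in state $L$ and from $a_m$ in state $R$. It earns 0 from each of these in the other state, and $-1$ from the remaining action in both states. There are five types.

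- The social types $\theta_1,\theta_2$ have menu $(a_2,a_3)$.
- The autarkic types $\theta_3,\theta_4$ have menus $(a_1,a_2)$ and $(a_1,a_3)$.
- The noise type $\theta_5$ has menu $(a_2,a_3)$, except that the reward from one action $b\in\{a_2,a_3\}$ is doubled. It therefore always plays $b$.

The non-social types believe that everyone is $\theta_5$. The other type distributions are as follows.

| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ | $\theta_5$ |
|---|---|---|---|---|---|
| $\pi$ | 1/12 | 5/12 | 0 | 1/2 | 0 |
| $\hat\pi_1$ | 0 | 0 | 1/3 | 1/3 | 1/3 |
| $\hat\pi_2$ | 1/3 | 0 | 1/3 | 1/3 | 0 |

**Proposition 1.** *For either choice of $b$, this environment satisfies Assumptions 1–4 and is identified at certainty.*

*(a) If $b=a_2$, then $\Lambda$ consists of the correct agreement corner, yet mixed learning has positive probability.*

*(b) If $b=a_3$, then $\Lambda$ consists of a maximally accessible disagreement corner, yet with positive probability both social types cycle.*

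Thus $\Lambda_M=\emptyset$ cannot be dropped from part 4(c) for either kind of target. BH's Definition 2 calls learning cyclical when the belief vector fails to converge, and under that definition each part contradicts their last assertion. If "cyclical" is instead read as "every type cycles," part (b) still contradicts it. I do not determine whether the agreement case alone survives under this second reading when $\Lambda_M\neq\emptyset$.

## 5 Conclusion

With at most two social types, the characterization follows from knowing which points lead to which corners. When $\Lambda_M$ is empty, a path that fails to converge approaches every target, so one stable target forces convergence. When $\Lambda_M$ is not empty, beliefs can oscillate along a side of the square and miss the stable outcome altogether.

## A Proofs from Section 3

I use two textbook results (Azuma 1967; Williams 1991).

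- *Azuma's inequality.* A real martingale with $N_0=0$ and increments bounded in absolute value by $d$ satisfies $P(|N_t|\ge v)\le2e^{-v^2/(2d^2t)}$ for $v>0$.
- *Lévy's zero–one law.* For any event $G$ determined by the path, $P(G\mid x_0,\dots,x_t)\to\mathbf 1_G$ almost surely.

### A.1 Belief Updating

**Proof of Lemma 1.** Only undominated actions are chosen. If $a_l,a_m$ are undominated and $m>l$, Assumption 2 makes $a_m$ strictly better in state $R$, and hence strictly worse in state $L$. So the index of $\alpha_j(v)$ is nondecreasing in $v$, and $\alpha_j(v)=\alpha_j(\pm\infty)$ for $v$ near $\pm\infty$. By bounded convergence, $\psi$ and $\hat\psi_i$ are continuous at the corners.

The terms contributed by non-social types do not depend on $x$. Assumption 4 therefore bounds every $\hat\psi_i$ away from zero, which gives (a) and (c). Assumption 3 does the same for $\psi(a_1|x)$ and $\psi(a_M|x)$.

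Each $S=S_j(a_1,x)$ is a lower set of signals. For social $\theta_i$, the density $e^{z_i}$ is strictly increasing and has mean one under $\hat F_i^L$. Hence $\hat F_i^R(S)\le\hat F_i^L(S)$, strictly if $0<\hat F_i^L(S)<1$. The strict case applies to the autarkic type in Assumption 3, whose set $S$ does not depend on $x$. So for small $\delta>0$ and all $x$,
$$\hat\psi_i(a_1|R,x)\le\hat\psi_i(a_1|L,x)-\delta .$$
Thus $\ell_i(a_1,x)\le\log(1-\delta)\le-\delta$. The argument for $a_M$ is the same with upper sets. ∎

Lemma 1 has two consequences that are used repeatedly.

**Runs.** Given $K,H>0$, choose an integer $n>(K+H)/\delta$ and put $H'=H+nB$, so that $H'>K$. A run of $n$ actions $a_M$ has probability at least $\delta^n$. It raises every coordinate by more than $K+H$ and by at most $nB$. A run of $a_1$ lowers them likewise. Hence:

> **(R)** Let $c$ be a corner. Suppose each coordinate of $x$ satisfies either $\sigma_ix_i>H'$ or $|x_i|\le K$, and $\sigma_i$ is the same for all coordinates of the second kind. Then $P_x(x_n\in U_c(H))\ge\delta^n$.

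**Noise.** The process $N_t=x_t-x_0-\sum_{t'<t}\gamma(x_{t'})$ is a martingale whose coordinates have increments bounded by $2B$. For $\eta>0$, put
$$Z=\sup_{t\ge0}\Big(\max_i|N_{i,t}|-\eta t\Big).$$
Azuma's inequality and $(v+\eta t)^2\ge(2v\eta+\eta^2t)t$ give, for $v>0$,
$$P_x(Z>v)\le2k\sum_{t\ge1}\exp\Big(-\frac{2v\eta+\eta^2t}{8B^2}\Big).$$
The right side does not depend on $x$ and vanishes as $v\to\infty$. Hence:

> **(N)** For each $\eta>0$, $Z$ is almost surely finite, and there is $C>0$ with $P_x(Z\le C)\ge1/2$ for all $x$.

### A.2 Local Stability

**Proof of Lemma 2.** By Lemma 1(c) and identification, there are $r,\eta>0$ such that on $U_c(r)$ we have $\sigma_i\gamma_i\ge2\eta$ if $c\in\Lambda_i$, and $\sigma_i\gamma_i\le-2\eta$ otherwise. Take $Z$ and $C$ from (N), and let $\tau$ be the first date with $x_t\notin U_c(r)$. For every finite $t\le\tau$,
$$\sigma_ix_{i,t}\ge\sigma_ix_{i,0}+\eta t-Z\quad\text{if }c\in\Lambda_i,\tag{1}$$
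$$\sigma_ix_{i,t}\le\sigma_ix_{i,0}-\eta t+Z\quad\text{if }c\notin\Lambda_i.\tag{2}$$

(a) Start in $U_c(r+C)$. On $\{Z\le C\}$, inequality (1) gives $\sigma_ix_{i,t}>r+\eta t$ for all $i$ and all finite $t\le\tau$. So $\tau=\infty$ and $x_t\to c$.

(b) By (2), $\tau<\infty$ almost surely from every starting point. By the Markov property, the path almost surely does not stay in $U_c(r)$ from any date onward.

(c) It suffices to consider $H\ge r$. Take $K=r+B$ in (R) and start in $U_c(H'+C)$. On $\{Z\le C\}$, inequality (2) gives $\tau<\infty$, and (1) gives $\sigma_ix_{i,\tau}>H'>r$. So coordinate $j$ causes the exit, and $|x_{j,\tau}|\le K$. By the strong Markov property and (R), the path reaches $U_{c^j}(H)$ with probability at least $\delta^n/2$. ∎

### A.3 Global Stability

**Proof of Lemma 3.** Part (a) is (R), with $K$ larger than the absolute value of every finite coordinate of $y$. This also proves (b) for agreement corners.

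Now let $c$ be maximally accessible. The conclusions of Lemma 1 are preserved by exchanging the types. They are also preserved by the map $(x_1,x_2)\mapsto(-x_2,-x_1)$ with $a_1$ and $a_M$ exchanged. So we may assume $c=(-\infty,\infty)$ and $o=(-\infty,-\infty)$. Maximal accessibility then says
$$0<\frac{\ell_2(a_1,o)}{\ell_1(a_1,o)}\le1\le\frac{\ell_2(a_M,o)}{\ell_1(a_M,o)},$$
and the two ratios differ. Choose $\beta$ strictly between them. Since $\ell_1(a_1,o)<0<\ell_1(a_M,o)$, we get $\ell_2(a,o)>\beta\ell_1(a,o)$ for both actions. By continuity, there are $\rho,\varepsilon>0$ such that both actions raise
$$W(x)=x_2-\beta x_1$$
by at least $\varepsilon$ whenever $\max(x_1,x_2)<-\rho$.

Fix $H$, take $K=\rho+2B$ in (R), and let $U$ be a bounded neighborhood of $y$. From a point of $U$, consider the action sequence generated by the rule
$$a_M\ \text{ if }\max(x_1,x_2)<-\rho-B,\qquad a_1\ \text{ otherwise.}$$
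Each step moves the maximum by between $\delta$ and $B$, upward under $a_M$ and downward under $a_1$. So the maximum enters $[-K,-\rho)$ within a number of steps that is bounded on $U$, and it stays there. At entry, $W$ is bounded below uniformly on $U$. Afterwards $W$ gains at least $\varepsilon$ per step, while
$$\beta x_1=x_2-W<-W.$$

Hence there is a date $T$, common to all of $U$, at which $x_1<-H'<-K$. The maximum is then $x_2$, so $|x_2|\le K$. The first $T$ actions obey the rule with probability at least $\delta^T$. By (R), the path reaches $U_c(H)$ with probability at least $\delta^{T+n}$. ∎

### A.4 Limit Points

**Proof of Lemma 4.** Let $E$ be a measurable set of paths and $U$ an open set on which $P_x(E)\ge p>0$. Let $G_n$ be the event that $(x_t,x_{t+1},\dots)\in E$ for some $t\ge n$. If $t\ge n$ and $x_t\in U$, then $P(G_n\mid x_0,\dots,x_t)\ge p$. By Lévy's law, almost every path that visits $U$ infinitely often lies in every $G_n$.

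For (b), take $E=\{x_t\to c\}$ and $U$ from Lemma 2(a).

For (a), let $E$ be the set of paths that visit $U_c(H)$. Let $c$ range over the corners, $H$ over the positive integers, and $U$ over those members of a countable base of $X$ on which $P_x(E)$ is bounded away from zero. Outside a single null set, the conclusion above holds for all these choices. If $y\in\Omega$ leads to $c$, then for each $H$ one such $U$ contains $y$ and is therefore visited infinitely often. So every $U_c(H)$ is visited infinitely often, and $c\in\Omega$. ∎

**Proof of Lemma 5.** Take a non-convergent path that satisfies Lemma 4. Some coordinate $i$ crosses a finite level infinitely often, each time landing within $B$ of it. By compactness, $\Omega$ contains a point $y$ with $y_i$ finite. If $y\in\mathbb R^k$, Lemmas 3(b) and 4(a) put every target in $\Omega$.

Otherwise $k=2$ and the other coordinate $y_j$ is infinite. The corners $y^+,y^-$ are the ends of a side, and both lie in $\Omega$ by Lemmas 3(a) and 4(a). As $\Lambda_M=\emptyset$, one of them is in $\Lambda_i$. Moreover, for either ordering $(i,j)$ of the types,
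$$c\in\Omega\cap\Lambda_i\quad\Longrightarrow\quad c^j\in\Omega\cap\Lambda_j.\tag{3}$$
Indeed, the path does not converge, so $c\notin\Lambda_j$ by Lemma 4(b). Then $c^j\in\Omega$ by Lemmas 2(c) and 4(a), and $c^j\in\Lambda_j$ because $\Lambda_M=\emptyset$.

Three applications of (3) reverse coordinates $j,i,j$ in turn. So all four corners are in $\Omega$. ∎

### A.5 Learning Characterization

**Proof of Theorem 1.** By Lemmas 3(a) and 4(a), $\Omega$ almost surely contains a corner. Together with Lemma 2(b), this gives:

> **(L)** Almost surely no coordinate has a finite limit, and if $x_t$ converges, its limit is in $\Lambda$.

This proves the "only if" statements in parts 1 and 2, the second statement in part 3, and part 4(a).

If $c\in\Lambda$ is a target, Lemma 3(b) brings the path into the neighborhood of Lemma 2(a) with positive probability. So $x_t\to c$ with positive probability. This completes parts 1–3.

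Finally, let $\Lambda_M=\emptyset$. By Lemma 5, almost every non-convergent path has all targets as limit points. These include both agreement corners, so every social type cycles on such a path, and 4(b) follows from 4(a). If some target is in $\Lambda$, Lemma 4(b) shows that such paths form a null set, and 4(c) follows from (L). When $k=1$, both corners are targets and $\Lambda_M=\emptyset$, which gives the last statement. ∎

## B Proof from Section 4

**Proof of Proposition 1.** Assumptions 1 and 2 hold by construction. Type $\theta_4$ gives Assumption 3, and $\theta_3,\theta_4$ give Assumption 4. In this proof, beliefs and corners are written as odds $(\lambda_1,\lambda_2)$.

A social type with odds $\lambda$ always plays $a_2$ if $\lambda\le1/2$, follows its signal if $1/2<\lambda\le2$, and always plays $a_3$ if $\lambda>2$. In state $L$, its probability $q(\lambda)$ of playing $a_2$ is $1$, $2/3$ and $0$ in these three ranges. So the true probabilities of $(a_1,a_2,a_3)$ are
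$$\tfrac1{12}(4,\;w,\;8-w),\qquad w=q(\lambda_1)+5q(\lambda_2).$$
Bayes' rule multiplies the odds by the following factors.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $\theta_1$ if $b=a_2$; $\theta_2$ if $\lambda_1\le1/2$ | 1/2 | 5/4 | 2 |
| $\theta_2$ if $1/2<\lambda_1\le2$ | 1/2 | 1 | 2 |
| $\theta_1$ if $b=a_3$; $\theta_2$ if $\lambda_1>2$ | 1/2 | 2 | 5/4 |

The first row has drift $D(w)$ and the third has drift $D(8-w)$, where
$$12D(w)=(4-w)\log2+w\log(5/4).$$
The function $D$ is decreasing, and $D(5)>0>D(6)$ because $(5/4)^3<2<(5/4)^5$. The drifts at the corners are therefore:

| | $(0,0)$ | $(0,\infty)$ | $(\infty,0)$ | $(\infty,\infty)$ |
|---|---|---|---|---|
| $w$ | 6 | 1 | 5 | 0 |
| $\gamma_1$ if $b=a_2$ | $D(6)<0$ | $D(1)>0$ | $D(5)>0$ | $D(0)>0$ |
| $\gamma_1$ if $b=a_3$ | $D(2)>0$ | $D(7)<0$ | $D(3)>0$ | $D(8)<0$ |
| $\gamma_2$ | $D(6)<0$ | $D(1)>0$ | $D(3)>0$ | $D(8)<0$ |

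In state $R$, action $a_1$ has probability $1/6$, so every corner drift is at least $(5\log(5/4)-\log2)/6>0$. Hence the environment is identified at certainty. In state $L$, the side $\lambda_1=\infty$ belongs to $\Lambda_M$.

(a) Here $\Lambda=\{(0,0)\}$. Whenever $\lambda_1>2$, we have $w\le5$ and so $\gamma_1\ge D(5)>0$. Apply (N) with $2\eta=D(5)$. A run of $a_3$ reaches $x_1>\log2+C$ with positive probability. From there, as in the proof of Lemma 2(a), $\lambda_1\to\infty$ with probability at least $1/2$. On this event $\theta_2$ almost surely cycles, by (L).

(b) Here $\Lambda=\{(0,\infty)\}$. This corner is maximally accessible: at $(0,0)$, action $a_1$ halves both odds, while $a_3$ multiplies $\lambda_1$ by $5/4$ and $\lambda_2$ by $2$.

Put $Q=\lambda_2/\lambda_1$. If $\lambda_1>2$, the types update identically and $Q$ does not move. If $\lambda_1\le2$ and $Q\le1/4$, then $\lambda_2\le1/2$ and so $w\ge5$. In that case the three actions multiply $Q$ by $1$, at most $5/8$, and $8/5$. The expected factor is at most
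$$\tfrac1{12}\Big(4+5\cdot\tfrac58+3\cdot\tfrac85\Big)=\tfrac{159}{160}<1 .$$
So $Q$, started below $1/4$ and stopped when it first exceeds $1/4$, is a nonnegative supermartingale.

The initial history $a_1,a_2,a_1,a_2,a_1,a_2$ has positive probability and gives $Q=(5/8)^3=125/512$. By optional stopping, $Q$ later exceeds $1/4$ with conditional probability at most $125/128$. Hence the event $G$ that $\lambda_2\le\lambda_1/4$ at all sufficiently late dates has positive probability.

On $G$, beliefs cannot tend to $(0,\infty)$, so by (L) the vector almost surely does not converge. It remains to check that, almost surely on $G$, convergence of one coordinate would force convergence of the other. By (L), there are four cases.

- If $\lambda_1\to0$, then $\lambda_2\to0$ by the definition of $G$.
- If $\lambda_2\to\infty$, then $\lambda_1\to\infty$ for the same reason.
- If $\lambda_1\to\infty$, then $Q$ is eventually a positive constant, so $\lambda_2\to\infty$.
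- If $\lambda_2\to0$, then eventually $w\ge5$ and $\gamma_1\ge D(3)>0$. So $\lambda_1\to\infty$ by (N) with $2\eta=D(3)$.

Thus both types cycle almost surely on $G$. ∎
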